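# The Time Needed for Short Cluster Descriptions: An Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-based clustering reports a cluster as a DNF expression, that is, as a union of axis-parallel boxes. Finding a shortest expression is NP-hard. We ask how long it takes to find a nearly shortest one. Let the cluster consist of $n$ units of a $d$-dimensional grid with $\xi$ intervals per dimension, and put $\gamma=\log_\xi(\xi(\xi+1)/2)$. We compute a description within a factor $2+\ln n$ of the shortest in time $O(d^2n^\gamma\log^3 n)$. Our main result is that, when the dimension is unrestricted, this exponent is optimal under the $\forall\exists$ Strong Exponential Time Hypothesis. For every $\xi\ge2$ and $\epsilon>0$ there is a $\delta>0$ such that time $n^{\gamma-\epsilon}d^{O(1)}$ does not suffice even for a factor $O(n^\delta)$. For $\xi=2$, the hypothesis thus implies that the $3^d$ cost of Quine–McCluskey enumeration is inherent in approximate two-level logic minimization. Under the ordinary Strong Exponential Time Hypothesis, the same exponent is necessary for finding a largest box in a cluster.

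**Keywords:** subspace clustering, DNF minimization, box cover, fine-grained complexity

## 1. Introduction

The CLIQUE algorithm of Agrawal et al. (2005) finds clusters of dense grid units in subspaces of the data and explains each one by a union of boxes. With two intervals per dimension, this last step is the problem of writing a Boolean function as a short DNF (Quine, 1952; McCluskey, 1956). Exact minimization is NP-hard (Masek, 1978), so one has to approximate.

Agrawal et al. considered two methods. The one they adopted grows maximal boxes and deletes redundant ones. It makes $O(n^2)$ accesses to the $n$ units, and they bound its approximation ratio only in a random model. The other, their *addition heuristic*, is greedy set cover and has a logarithmic ratio on every input. They set it aside because they had no efficient way to keep track of the uncovered units (their Note 2). This leaves open how much time a provably short description requires.

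### 1.1. Desiderata for cluster descriptions

***Brevity.*** The number of boxes should be close to the minimum on every input. A logarithmic factor is the natural target, but even a factor $n^{o(1)}$ would be of interest if it could be had quickly.

***Tolerance of high dimensionality.*** The dimension of a cluster is part of the input. Neither the ratio nor the running time should hide a factor exponential in it.

***Scalability.*** The running time should be close to linear in the number of units.

We show that, under a known complexity hypothesis, the three requirements cannot be met together, and we find the exact exponent that the first two force.

### 1.2. Contributions and layout of the paper

For a grid with $\xi$ intervals per dimension, let

$$q=\frac{\xi(\xi+1)}2,\qquad \gamma=\log_\xi q .$$

Then $3/2\le\gamma<2$. The exponent is $\log_23\approx1.585$ for Boolean functions, is about $1.740$ for the value $\xi=10$ used in the CLIQUE experiments, and tends to 2 as $\xi$ grows.

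1. A relaxed addition heuristic achieves ratio $2+\ln n$ in time $O(d^2n^\gamma\log^3n)$ (Theorem 1).
2. Under the Strong Exponential Time Hypothesis (SETH), even the first step of the exact addition heuristic requires exponent $\gamma$ (Theorem 2).
3. Under $\forall\exists$-SETH, *every* algorithm with ratio $n^{o(1)}$ requires exponent $\gamma$ (Theorem 3 and Corollary 1). This is the main result.

The lower bounds use instances of logarithmic dimension. The third concerns producing a description, as opposed to estimating its length.

Section 2 gives the definitions and related work. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 our conclusions. Two geometric facts are proved in the Appendix.

## 2. Cluster descriptions

A set of $n$ units can contain as many as $n^\gamma$ boxes. Our algorithm inspects all of them, at a small cost for each. An approximation algorithm has no evident need to do so, since it may miss any particular box. The lower bound shows that this freedom does not reduce the exponent.

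### 2.1. Problem statement

Write $[\xi]=\{1,\dots,\xi\}$, where $\xi\ge2$. It has $q$ nonempty intervals. A *unit* is an element of $[\xi]^d$, and a *region* is a product of $d$ nonempty intervals, called its *sides*. Two units are adjacent if they differ in a single coordinate, by one. A *cluster* is a connected set of units.

A *description* of a set $C$ of units is a family of regions whose union is $C$. The smallest size of a description is $\operatorname{opt}(C)$. As in Agrawal et al. (2005), a description is *minimal* if its regions are maximal in $C$ and none can be omitted.

***Short description.*** Given the list of the $n$ units of a cluster $C$, output a description with at most $\lambda\operatorname{opt}(C)$ regions. We call $\lambda$ the *ratio*.

***Examples.*** The whole grid has $n=\xi^d$ units and contains $q^d=n^\gamma$ regions. For $\xi=2$, the set $C$ consists of the true points of a Boolean function. Its regions are the implicants, its maximal regions are the prime implicants, and $\operatorname{opt}(C)$ is the least number of terms in a DNF.

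***Hypotheses.*** We use the following two assumptions.

*SETH* (Impagliazzo and Paturi, 2001). For every $\epsilon>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $m$ variables cannot be decided in time $O(2^{(1-\epsilon)m})$.

*$\forall\exists$-SETH* (Abboud et al., 2022; see also Bringmann and Chaudhury, 2019). For every $\alpha\in(0,1)$ and $\epsilon>0$ there is a $k$ such that $\forall x\,\exists y\,\varphi(x,y)$ cannot be decided in time $O(2^{(1-\epsilon)m})$, where $\varphi$ is a $k$-CNF formula in $m$ variables and $\lceil\alpha m\rceil$ of them are universal.

***Remarks.*** The second hypothesis is not known to follow from the first. Our reductions themselves are unconditional, and they apply to more general predicates than $k$-CNF. All algorithms are deterministic, and a coordinate fits in a machine word.

***Related work.*** The logarithmic ratio of greedy set cover is due to Johnson (1974) and Lovász (1975). For truth tables of size $N$, Feldman (2009) and Allender et al. (2008) proved hardness of approximation within a small power of $\log N$. Khot and Saket (2008) raised this to $(\log N)^{1-\epsilon}$, assuming that NP has no quasi-polynomial algorithms. These results concern ratios better than the greedy one. We know of no earlier superlinear lower bound for ratios that polynomial time can achieve. In the plane, Kumar and Ramesh (2003) obtained a sublogarithmic ratio; see also Basu Roy (2024).

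Fine-grained lower bounds are known for maximum-weight boxes (Backurs et al., 2016). Error-correcting codes were used for fine-grained inapproximability by Abboud et al. (2017), and for parameterized covering by Karthik et al. (2019). Those reductions create a gap in the optimum value. Ours instead extracts many witnesses from the cover that is returned.

Several of our ingredients are borrowed. Summing one dimension at a time goes back to Yates (1937), and greedy covering with decreasing thresholds appears in Cormode et al. (2010). Our basic block extends the Boolean functions with many prime implicants of Dunham and Fridshal (1959) and Chandra and Markowsky (1978). It is also a relative of the cluster between two hyperplanes in Figure 7 of Agrawal et al. (2005). We use parity coordinates to make "don't care" units cheap, following Gimpel (1965), Allender et al. (2008) and Feldman (2009).

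## 3. Algorithms

The algorithm has three parts:

1. Listing the regions of the cluster.
2. Maintaining the number of uncovered units during a pass over this list.
3. Selecting a description in a small number of passes.

### 3.1. Listing the regions

**Lemma 1** (Counting). *A set of $n$ units in $[\xi]^d$ contains at most $n^\gamma$ regions.*

**Proof:** The concave function $j^{\gamma-1}$ equals $(j+1)/2$ at $j=1$ and at $j=\xi$. Hence $j(j+1)/2\le j^\gamma$ for $1\le j\le\xi$.

We use induction on $d$, the case $d=0$ being trivial. Let $n_c$ be the number of units with first coordinate $c$, and put $\mu_I=\min_{c\in I}n_c$. By induction, at most $\mu_I^\gamma$ regions have first side $I$.

Sort the $n_c$ as $p_1\ge\dots\ge p_\xi$, put $p_{\xi+1}=0$, and let $A_j$ hold the indices of the first $j$. Then

$$\mu_I=\sum_j(p_j-p_{j+1})\,\mathbf 1[I\subseteq A_j].$$

The set $A_j$ contains at most $j(j+1)/2\le j^\gamma$ intervals. Minkowski's inequality gives $\|\mu\|_\gamma\le\sum_j(p_j-p_{j+1})j=n$. □

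**Algorithm.** For a sequence of intervals $\pi=(I_1,\dots,I_j)$, define

$$C_\pi=\{z\in[\xi]^{d-j}: I_1\times\dots\times I_j\times\{z\}\subseteq C\}.$$

The sequences with $C_\pi\ne\emptyset$ form a tree whose leaves are the regions in $C$. We build it from the root. At node $\pi$, write the elements of $C_\pi$ as $(c,z')$ and sort them by $z'$ and then by $c$. For each $z'$ and each interval $I$ inside a run of consecutive values of $c$, insert $z'$ into $C_{\pi,I}$. Finally, mark a leaf as maximal if none of its at most $2d$ one-step extensions is a leaf.

*Time complexity.* The pairs $(\pi,z)$ at one depth represent distinct regions, so there are at most $(d+1)n^\gamma$ pairs in all. A dictionary operation costs $O(d\log n)$. The total is $O(d^2n^\gamma\log n)$.

### 3.2. Maintaining the uncovered units

A *pass* is a depth-first traversal of the tree, from left to right or from right to left, that may select some of the leaves.

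For each node $\pi$ on the current path and each $z\in C_\pi$, we keep the number $u_\pi(z)$ of uncovered units in $I_1\times\dots\times I_j\times\{z\}$. The counters of a node are stored in the sorted order above, in a binary tree with subtree sums. On entering a child, we compute each of its counters by one range query:

$$u_{\pi,I}(z')=\sum_{c\in I}u_\pi(c,z').$$

A leaf has a single counter, which is the number of uncovered units in its region.

Suppose we select a leaf $R$. Every counter on the current path represents a region that is either inside $R$ or disjoint from it. It therefore suffices to reset the positive counters of the first kind to zero. We find them by walking back to the root, going from each positive counter to the positive terms of its sum.

*Time complexity.* The counters reset at one depth represent disjoint regions, each containing a newly covered unit. A pass thus makes at most $(d+1)n$ resets, and it takes time $O(d^2n^\gamma\log n)$.

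### 3.3. Generating a short minimal description

**Theorem 1.** *Given a set $C$ of $n\ge2$ units in $[\xi]^d$, a minimal description with at most $(2+\ln n)\operatorname{opt}(C)$ regions can be computed in time $O(d^2n^\gamma\log^3n)$. The implied constant does not depend on $\xi$.*

**Proof:** Put $\beta=1/(1+\ln n)$ and $\theta_i=n(1+\beta)^{-i}$. In pass $i=0,1,\dots$, select every maximal region that has at least $\theta_i$ uncovered units when it is reached. Stop after the first pass with $\theta_i\le1$. There are $O(\log^2n)$ passes, and they cover $C$.

After pass $i$, every region in $C$ has fewer than $\theta_i$ uncovered units. So each selection gains at least $1/(1+\beta)$ times the best gain available. Divide the cost 1 of each selection equally among the units it newly covers. While a region of an optimal description has $j$ uncovered units, each of them can be charged at most $(1+\beta)/j$. Its total charge is therefore at most $(1+\beta)(1+\ln n)=2+\ln n$.

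Two more passes remove redundancy from the resulting family $\mathcal R$. Each starts with all units uncovered. The first runs from left to right, selects all of $\mathcal R$, and records the set $\operatorname{new}(R)$ of units first covered by $R$. The second runs from right to left and selects $R\in\mathcal R$ exactly when some unit of $\operatorname{new}(R)$ is still uncovered.

The sets $\operatorname{new}(R)$ partition $C$, so the second pass covers $C$. The unit that causes $R$ to be selected lies in no member of $\mathcal R$ to the left of $R$, and in no selected region to its right. Hence no selected region is redundant. □

## 4. Lower bounds

We encode a truth assignment by a region. Its lower corner holds some of the variables and its upper corner holds the rest. The other corners combine information from both ends, so deleting them enforces constraints. In this way a grid of $N$ units represents almost $N^\gamma$ assignments.

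Throughout this section $\xi$ is fixed and $0<\epsilon\le1/2$, so that $\gamma-\epsilon\ge1$. The sets we construct need not be connected. This is harmless, because every region lies in one component and $\operatorname{opt}$ is additive over components. Running an algorithm on each component preserves both a time bound $n^{\gamma-\epsilon}d^{O(1)}$ and a ratio $O(n^\delta)$.

### 4.1. Balanced regions

Let $g$ be a multiple of $q$. A region of $[\xi]^g$ is *balanced* if each of the $q$ intervals occurs exactly $g/q$ times among its sides. Let $W$ be the union of the balanced regions. Let $L^-$ and $L^+$ be the sets of their lower and upper corners, that is, of their coordinatewise least and greatest units.

**Lemma 2.** *The following hold for large $g$.*

*(a) The sets $L^-$ and $L^+$ are disjoint and have the same size $v$. A region in $W$ contains at most one unit of each.*

*(b) There are an integer $Q\le v$ with $vQ=q^{g-o(g)}$ and a coloring of $L^+$ by $\mathbb Z_Q$ with the following property. For every $a\in L^-$ and $c\in\mathbb Z_Q$, some balanced region $R(a,c)$ has lower corner $a$ and an upper corner $b(a,c)$ of color $c$.*

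*(c) $W$ is a union of at most $ve^{o(g)}$ regions.*

*(d) The regions in $W$ with the most units are exactly the balanced ones.*

**Proof:** (a) The reflection $c\mapsto\xi+1-c$ exchanges $L^-$ and $L^+$. All units of $L^-$ have the same coordinate sum, which is the least that occurs in $W$. So a unit of $L^-$ that lies in a region $R\subseteq W$ is the lower corner of $R$. The same argument applies to $L^+$, whose coordinate sum is strictly larger.

(b) There are $g!/((g/q)!)^q=q^{g-o(g)}$ balanced regions, and coordinate permutations act transitively on them. Hence each $a\in L^-$ is the lower corner of the same number $\Delta$ of them, and $v\Delta=q^{g-o(g)}$. These $\Delta$ regions have distinct upper corners, so $\Delta\le v$. Since $v\le\xi^g$ and $\xi<q$, the number $\Delta$ grows exponentially.

Put $Q=\lfloor\Delta/g^2\rfloor$ and color $L^+$ uniformly at random. The probability that some $a$ misses some color is at most $vQe^{-\Delta/Q}\le\xi^{2g}e^{-g^2}<1$.

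Parts (c) and (d) are proved in the Appendix. □

In the reductions $g$ is a constant, so all these objects can be built into the algorithm.

### 4.2. Encoding a formula

Call a family of predicates on $m$ Boolean variables *local* if each is given as a conjunction of $m^{O(1)}$ constraints, where a constraint involves $o(m)$ variables and can be evaluated in polynomial time. For each fixed $k$, the $k$-CNF formulas are a local family.

A *gadget* is a set $G\subseteq[\xi]^h$ with two disjoint subsets, the *pins* $P$ and the *tips* $T$. Each pin has an *owner* in $\{0,1\}^s$, and each tip has a *label* in a set $\Gamma$. We require that $2\le2^s\le\xi^h$, that $8\le|\Gamma|\le\xi^h$, and that no region in $G$ contain two tips or two pins with different owners. A region in $G$ *carries* $(\sigma,z)$ if it contains a pin with owner $\sigma$ and a tip with label $z$.

Fix a gadget. For a large integer $M$, put

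$$s'=\lfloor\log_2|\Gamma|\rfloor-2,\qquad \rho=\frac1{2\log_2|\Gamma|},\qquad t=\lfloor\rho M\rfloor,\qquad N=\xi^{hM}.$$

Note that $2t<M$. Consider a predicate $\varphi(x,y)$ from a local family, with

$$x=(x_1,\dots,x_M)\in(\{0,1\}^s)^M,\qquad y\in\{0,1\}^{s'M}.$$

For large $M$, every constraint involves at most $t$ variables.

A Hamming ball of radius $2t$ in $\Gamma^M$ has at most $2^M|\Gamma|^{2t}\le4^M$ words, and $2^{s'M}4^M\le|\Gamma|^M$. The greedy Gilbert–Varshamov construction therefore gives codewords $E(y)\in\Gamma^M$, one for each $y$, at pairwise distance greater than $2t$.

A *test* is a unit $w\in(P\cup T)^M$ in which at most $2t$ of the $M$ parts are pins. An assignment $y$ *matches* $w$ if $w_i$ has label $E(y)_i$ whenever $w_i$ is a tip. At most one $y$ matches a test. The pins of $w$ specify a partial assignment to $x$, in which $x_i$ is the owner of $w_i$.

The test *passes* if some $y$ matches it, and this $y$ and the partial assignment together satisfy every constraint all of whose variables they assign. Define

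$$F=G^M\setminus\{\text{tests that do not pass}\}.$$

No unit of $P^M$ is a test, so $P^M\subseteq F$.

**Lemma 3** (Encoding). *The set $F$ can be listed in time $NM^{O(1)}$. Moreover, let $R=R_1\times\dots\times R_M$ be a region in $G^M$.*

*(a) If $\varphi(x,y)$ holds and each $R_i$ carries $(x_i,E(y)_i)$, then $R\subseteq F$.*

*(b) Suppose that $R\subseteq F$, that each $R_i$ contains a pin with owner $x_i$, and that all but at most $t$ of the $R_i$ contain a tip. Then $\varphi(x,y)$ holds for some $y$.*

**Proof:** To build the code, scan $\Gamma^M$ and mark the ball around each chosen word. This takes $|\Gamma|^MM^{O(1)}$ steps. Then store each codeword in a dictionary under each pattern of at most $2t$ erased positions. There are at most $2^{s'M}2^M\le N$ entries. Each unit of the grid can now be examined in polynomial time.

(a) Every test in $R$ is matched by $y$, and its partial assignment agrees with $x$. So it passes.

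(b) Form $w\in R$ by taking the tip of $R_i$ where there is one, and a pin elsewhere. This is a test in $F$, so some $y$ matches it.

Take any constraint. Its $x$-variables lie in at most $t$ of the $x_i$. Replace $w_i$ by a pin of $R_i$ at those positions. The resulting unit lies in $R$ and has at most $2t$ pins, so it is a test and passes. Its unique match is still $y$. Hence $(x,y)$ satisfies the constraint. □

### 4.3. Finding a largest region

The exact addition heuristic begins by selecting a largest region. Section 3.1 finds one in time $O(d^2n^\gamma\log n)$.

**Theorem 2.** *Suppose that the size of a largest region in a cluster can be computed in time $n^{\gamma-\epsilon}d^{O(1)}$. Then satisfiability for every local family can be decided in time $O(2^{(1-\epsilon/20)m})$, and SETH is false.*

**Proof:** Use the gadget $G=W$, with $h=g$. The pins are $L^-$, with owners given by any surjection onto $\{0,1\}^s$, where $s=\lfloor\log_2v\rfloor$. The tips are $L^+$, labeled by their colors. Lemma 2(a) shows that this is a gadget. By Lemma 2(b), every pair of an owner and a label is carried by a balanced region, and we can fix $g$ so that $2^{s+s'}\ge\xi^{(\gamma-\epsilon/2)g}$.

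Add $O(1)$ dummy variables so that $m=(s+s')M$, divide the variables into $x$ and $y$, and construct $F$. Let $V$ be the number of units in a balanced region.

If $\varphi$ is satisfiable, Lemma 3(a) gives a region of size $V^M$ in $F$. Conversely, by Lemma 2(d), all $M$ factors of a region of size at least $V^M$ in $F$ are balanced. Each then contains a pin and a tip, so $\varphi$ is satisfiable by Lemma 3(b).

Since $N^{\gamma-\epsilon/2}\le2^m\le N^2$, the running time is $N^{\gamma-\epsilon}m^{O(1)}\le2^{(1-\epsilon/4)m}m^{O(1)}$. □

### 4.4. Finding a short description

An approximation algorithm may ignore the region that encodes a satisfying assignment. We must therefore give each $x$ a set of units that can be covered cheaply only by exhibiting a *witness*, meaning a $y$ for which $\varphi(x,y)$ holds. The difficulty is that these units must be chosen without knowing the witness. Property (c) of the next gadget resolves this: the same pins have a perfectly efficient cover for every label.

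**Lemma 4.** *For every $\eta>0$ there are a gadget and positive integers $\ell\ge3$, $Q$ and $K$ such that:*

*(a) $2^{s+s'}\ge\xi^{(\gamma-\eta)h}$.*

*(b) A region in $G$ contains at most $\ell$ pins. If it contains $\ell$ pins, it contains a tip.*

*(c) Each $\sigma\in\{0,1\}^s$ owns exactly $\ell Q$ pins. For every $z\in\Gamma$, these pins can be covered by $Q$ regions that carry $(\sigma,z)$.*

*(d) $G$ is a union of $K$ regions, and $(\ell+1)K\le2^s\xi^{\eta h}$.*

**Proof:** Fix $\ell\ge\max(3,4/\eta)$, and then take $g$ large in Lemma 2. Put $G=W^\ell$ and $h=\ell g$.

*Owners.* Choose greedily a code $\Sigma\subseteq(L^-)^\ell$ of minimum distance at least 3 over the alphabet $L^-$. A ball of radius 2 has at most $\binom\ell2v^2$ words. After discarding some codewords we therefore have $|\Sigma|=2^s\ge v^{\ell-2}/\ell^2$. Identify $\Sigma$ with $\{0,1\}^s$.

*Pins.* A pin of $a=(a_1,\dots,a_\ell)\in\Sigma$ is obtained by choosing a position $i$ and a color $c$, and replacing $a_i$ by $b(a_i,c)$. We call $i$ the raised position. This gives $\ell Q$ distinct pins. A pin determines $\ell-1$ parts of its owner, and hence determines the owner.

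*Tips.* The tips are the units of $(L^+)^\ell$. The label of a tip is its vector of colors, taken modulo the all-ones vector. Thus $\Gamma=\mathbb Z_Q^\ell/\langle(1,\dots,1)\rangle$ and $|\Gamma|=Q^{\ell-1}$.

By Lemma 2(a), a region in $G$ contains at most one tip, and at most one pin for each raised position. If it contains pins raised at $i$ and $i'$, their owners agree outside $\{i,i'\}$ and are therefore equal. So we have a gadget. If the region contains $\ell$ pins, each of its $\ell$ factors meets $L^+$, and it contains a tip. This proves (b).

For (c), fix $a\in\Sigma$ and $z\in\Gamma$. For each of the $Q$ representatives $(c_1,\dots,c_\ell)$ of $z$, take the region $\prod_iR(a_i,c_i)$. It carries $(a,z)$, and for each $i$ it contains the pin raised at $i$ with color $c_i$. As the representative varies, $c_i$ takes every value in $\mathbb Z_Q$. So these regions cover all pins of $a$.

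For (a), we have

$$2^{s+s'}\ge\frac{(vQ)^{\ell-2}}{8\ell^2}=\xi^{(\gamma-2\gamma/\ell)h-o(g)},$$

and $2\gamma/\ell<\eta$.

For (d), Lemma 2(c) gives $K\le v^\ell e^{o(g)}$. Hence $(\ell+1)K/2^s\le\xi^{2g+o(g)}$, while $\eta h\ge4g$. □

**Theorem 3.** *For every $\xi\ge2$ and $0<\epsilon\le1/2$ there are $\delta>0$ and $\alpha\in(0,1)$ with the following property. Suppose that some algorithm finds a description of every cluster in $[\xi]^d$, for every $d$, with ratio $O(n^\delta)$ in time $n^{\gamma-\epsilon}d^{O(1)}$. Then for every local family, the sentences $\forall x\,\exists y\,\varphi(x,y)$ with $m$ variables, $\alpha m+o(m)$ of them universal, can be decided in time $O(2^{(1-\epsilon/20)m})$.*

**Proof:** Take the gadget of Lemma 4 with $\eta=\epsilon/8$, and set

$$\alpha=\frac s{s+s'},\qquad \delta=\frac{\rho}{4\ell h\ln\xi}.$$

After adding $o(m)$ dummy variables, $x$ has $sM$ bits and $y$ has $s'M$ bits. Write $m'=(s+s')M$, so that $N^{\gamma-\eta}\le2^{m'}\le N^2$. Construct $F$, whose dimension is $D=hM$. We assume throughout that $M$ is large.

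We maintain a set $U$ of assignments to $x$ such that every assignment outside $U$ has a witness. Initially $U$ contains all $2^{sM}$ assignments. We perform the round described below as long as

$$|U|\ge2^{sM}N^{-\eta}. \tag{1}$$

*The instance.* Let $S\subseteq P^M$ consist of the units whose sequence of owners belongs to $U$. Let $r$ be the least integer with $2^{r-1}\ge3DN^{2\eta}$. Let $A$ be the set of the $2^{r-1}$ points of $\{1,2\}^r$ with even coordinate sum. Define

$$C_U=\big((F\setminus S)\times\{1,2\}^r\big)\ \cup\ (S\times A).$$

This set has dimension $D+r=O(M)$ and at most $2^rN\le N^{1+3\eta}$ units. We call the units of $S\times A$ *targets*. Each $x\in U$ owns $2^{r-1}(\ell Q)^M$ targets.

*If all of $U$ has witnesses, the optimum is small.* Cover $G^M$ by $K^M$ regions. Each contains at most $(\ell+1)^M$ units of $(P\cup T)^M$, and only such units are deleted in passing from $G^M$ to $F\setminus S$.

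A region with one unit deleted is a disjoint union of at most $2D$ regions. So a region with $p$ units deleted is a union of at most $1+2Dp$ regions. By Lemma 4(d) and (1),

$$\operatorname{opt}(F\setminus S)\le3D\big((\ell+1)K\big)^M\le3D\,2^{sM}N^\eta\le2^{r-1}|U|.$$

Multiplying these regions by $\{1,2\}^r$ covers all of $C_U$ except the targets.

Now let $x\in U$ have a witness $y$. For each $i$, cover the pins of $x_i$ by $Q$ regions carrying $(x_i,E(y)_i)$, as in Lemma 4(c). The $Q^M$ products of these regions lie in $F$ by Lemma 3(a). Taking one copy of each product for each point of $A$ covers the targets of $x$ within $C_U$. Hence, if every $x\in U$ has a witness,

$$\operatorname{opt}(C_U)\le2^{r-1}|U|+2^{r-1}|U|Q^M\le2^r|U|Q^M. \tag{2}$$

*A region with many targets proves that a witness exists.* Suppose that a region in $C_U$ contains a target $(w,a)$. No unit $(w,a')$ with $a'$ adjacent to $a$ lies in $C_U$. The region therefore has the form $R_1\times\dots\times R_M\times\{a\}$, with $R_1\times\dots\times R_M\subseteq F$. Every $R_i$ contains a pin, and all targets in the region have the same owner $x$.

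Call the region *heavy* if it contains more than $\ell^M(1-1/\ell)^t$ targets. If $j$ of its factors contain no tip, then by Lemma 4(b) it contains at most $\ell^M(1-1/\ell)^j$ targets. So $j<t$ for a heavy region, and Lemma 3(b) shows that its owner $x$ has a witness.

*The round.* Run the assumed algorithm on $C_U$. Delete from $U$ the owner of every heavy region it returns. Owners and heaviness can be read off the factors in polynomial time. If fewer than half of the elements of $U$ are deleted, answer "false".

Deletion preserves the invariant. To justify the answer "false", suppose that every $x\in U$ has a witness. The ratio of the algorithm on $C_U$ is at most $N^{2\delta}=e^{\rho M/(2\ell)}$. By (2), it returns at most

$$e^{\rho M/(2\ell)}\,2^r|U|Q^M$$

regions. If $x$ is not deleted, covering its targets takes at least

$$\frac{2^{r-1}(\ell Q)^M}{\ell^M(1-1/\ell)^t}\ \ge\ 2^{r-1}Q^Me^{t/\ell}$$

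of these regions, and none of them contains a target of another owner. The number of assignments not deleted is therefore at most

$$2e^{\rho M/(2\ell)-t/\ell}\,|U|\le|U|/2.$$

So the answer "false" is given only when some $x$ has no witness.

When (1) fails, we decide the sentence by trying every $y$ for each remaining $x\in U$.

*Time complexity.* Each round either halves $U$ or ends the computation, so there are $O(M)$ rounds. Up to polynomial factors in $m$, a round takes time

$$N^{(1+3\eta)(\gamma-\epsilon)}\le N^{\gamma-\epsilon+6\eta}=N^{\gamma-2\eta}\le2^{m'}N^{-\eta}.$$

The final search also examines at most $2^{m'}N^{-\eta}$ assignments. Since $N\ge2^{m'/2}$ and $m'=m+o(m)$, the total time is $2^{(1-\epsilon/16)m+o(m)}$. □

**Corollary 1.** *Assume $\forall\exists$-SETH and let $\epsilon>0$. In each case below there is a $\delta>0$ for which no such algorithm exists.*

*(a) For a given $\xi\ge2$: an algorithm that describes clusters with ratio $O(n^\delta)$ in time $n^{\gamma-\epsilon}d^{O(1)}$.*

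*(b) For $\xi$ part of the input: an algorithm that describes clusters with ratio $O(n^\delta)$ in time $n^{2-\epsilon}d^{O(1)}$.*

*(c) Given the truth table of a Boolean function of $d$ variables: an algorithm that finds a DNF within a factor $O(2^{\delta d})$ of the fewest terms in time $O(3^{(1-\epsilon)d})$.*

**Proof:** We may assume that $\epsilon$ is small. Part (a) follows because $\alpha$, $\delta$ and the saving in Theorem 3 do not depend on the clause width $k$. For (b), choose $\xi$ with $\gamma>2-\epsilon/2$ and apply (a).

For (c), take $\xi=2$. The truth table of $C_U$ has $2^rN$ entries, which is the bound on the number of units used in the proof of Theorem 3. That proof therefore applies with the table size in place of $n$, without splitting into components. □

*Remark (the size of $\delta$).* In (c), $\delta$ must shrink with $\epsilon$. Fix $\lfloor\delta d\rfloor$ variables in all possible ways and apply Theorem 1 to each restriction. This gives ratio $O(d\,2^{\delta d})$ in time $(2^\delta3^{1-\delta})^dd^{O(1)}$.

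*Remark (weaker hypotheses).* Theorems 2 and 3 also give the stated speedups for two further classes of predicates, so hardness of either class would suffice for the lower bounds.

The first is formulas over all binary gates with $O(m^c)$ leaves, for fixed $1\le c<2$. Repeatedly replace a subformula with between $m^{c/2}$ and $2m^{c/2}$ leaves by a new existential variable, constrained to equal it. This adds $o(m)$ variables and leaves a local predicate.

The second is fan-in-two circuits of size $O(m)$ and depth $O(\log m)$. By Valiant (1977), one can efficiently find $O(m/\log\log m)$ wires whose removal leaves depth at most $\frac12\log_2m$. Introducing an existential variable for each removed wire gives constraints on $O(\sqrt m)$ variables each.

## 5. Conclusions

A description within a logarithmic factor of the shortest can be found with exponent $\log_\xi(\xi(\xi+1)/2)$ in the number of units, in any dimension. For every fixed grid resolution this is less than the exponent 2 in CLIQUE's bound. Under $\forall\exists$-SETH no smaller exponent is possible, even for ratio $n^{o(1)}$. In that sense, finding a short description is as expensive in the worst case as listing every region of the cluster.

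Three questions remain. We do not know whether SETH alone implies Corollary 1, whether $\operatorname{opt}(C)$ can be estimated faster than a description can be produced, or what the best exponent is for a given polynomial ratio $n^\delta$.

## Appendix: The union of the balanced regions

**Proof of Lemma 2(c):** Entropies are in nats. Let $H_0$ be the entropy of the distribution $(1,2,\dots,\xi)/q$. The set $L^-$ consists of all units in which each value $c$ occurs $(\xi+1-c)g/q$ times, so $v=e^{gH_0-o(g)}$.

We show that a uniformly random balanced region contains any given $w\in W$ with probability at least $p=e^{-gH_0-o(g)}$, uniformly in $w$. A union bound then shows that $\lceil(1+g\ln\xi)/p\rceil=ve^{o(g)}$ random balanced regions cover $W$ with positive probability.

Let $I$ be a uniformly random interval of $[\xi]$. The laws of the random variables $X$ that can be coupled with $I$ so that $X\in I$ form a polytope $\Pi$. Since $w$ lies in a balanced region, the empirical distribution $\nu$ of its coordinates belongs to $\Pi$.

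Each vertex of $\Pi$ is the unique maximizer of some linear functional with distinct coefficients. It is therefore the law of the first element of $I$ in some fixed ordering of $[\xi]$. That element is among the last $j$ values of the ordering only if $I$ is contained in those $j$ values, which has probability at most $(1+\dots+j)/q$. Hence the vertex majorizes $(1,\dots,\xi)/q$, and its entropy is at most $H_0$.

Write $\nu$ as a convex combination of vertices. This gives a random ordering $O$, independent of $I$, such that the first element $X$ of $I$ has law $\nu$. Since $X$ is determined by $I$ and $O$,

$$H(I\mid X)\ge H(I\mid X,O)=H(I)-H(X\mid O)\ge\ln q-H_0 .$$

The matrix with entries $g\Pr[I=J,\,X=c]$ has integer row sums $g/q$ and integer column sums $g\nu(c)$. By integrality of flows, its entries can be rounded up or down to integers $n_{J,c}$ with the same sums. Zero entries stay zero.

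For each $c$, assign sides to the coordinates where $w$ has value $c$, using the interval $J$ exactly $n_{J,c}$ times. Each such assignment gives a different balanced region containing $w$. By Stirling's formula and the uniform continuity of entropy, their number is

$$\prod_c\frac{(g\nu(c))!}{\prod_Jn_{J,c}!}\ \ge\ e^{gH(I\mid X)-o(g)}\ \ge\ q^ge^{-gH_0-o(g)}.$$

There are at most $q^g$ balanced regions, which proves the bound on $p$. □

**Proof of Lemma 2(d):** For an interval $J$ of length $j$, put

$$
\kappa_J=\begin{cases}
\ln\dfrac{(j+1)^2}{j(j+2)}&\text{if $J$ contains neither $1$ nor $\xi$,}\\[2mm]
\ln\dfrac{j+1}{j}&\text{if $J$ contains exactly one of them,}\\[2mm]
0&\text{if } J=[\xi].
\end{cases}
$$

Telescoping over the two endpoints gives $\ln(\xi/|I|)=\sum_{J\supseteq I}\kappa_J$ for every interval $I$. If $N_J(R)$ is the number of sides of $R$ contained in $J$, it follows that

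$$\ln\frac{\xi^g}{|R|}=\sum_J\kappa_JN_J(R).$$

All balanced regions have the same value of $N_J$, which we denote by $N_J^*$. Every unit of $W$ has at least $N_J^*$ coordinates in $J$. A region $R\subseteq W$ contains a unit with exactly $N_J(R)$ coordinates in $J$, so $N_J(R)\ge N_J^*$. Thus $R$ is no larger than a balanced region.

Since $\kappa_J>0$ for $J\ne[\xi]$, and $N_{[\xi]}(R)=g$, equality of sizes forces $N_J(R)=N_J^*$ for all $J$. By induction on length, these numbers determine how often each interval is a side of $R$. So $R$ is balanced. □
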